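# Staffing an Inbound Call Center Revisited: A Short Proof for One Call Type, and Counterexamples for Several

Claude

*Autonomous unpublished manuscript*

**Abstract**

Akşin and Harker state two optimality results for a call center whose agents share one processor. The first is that greedy server allocation maximizes profit in the multi-class loss system. This result is false as stated, even for two identical classes. A corrected version is proved when revenue per unit of work and cost per server are common to all classes, and either there are two classes or all offered loads are equal. The second result is that throughput in the single class system with reneges is unimodal in the number of servers. This result is true, although its original proof relies on a false convexity lemma. It is given a short elementary proof, valid for all parameter values. The same calculation shows that a simple search maximizes single class profit under any nondecreasing convex staffing cost.

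## 1 Introduction

Agents in a call center often work through a common information system. An additional agent then lets one more caller into service, but slows down the calls already in progress. A manager would like to know whether the best staffing level can still be found by adding agents one at a time.

Akşin and Harker (1996), referred to below as AH, give a positive answer in two settings. Their Proposition 3 asserts a weak concavity property of the multi-class loss system, from which they infer that greedy allocation is optimal. Their Proposition 4 asserts that throughput is unimodal when there is one call type and waiting callers may renege.

**The loss result cannot be proved at full strength, because it is false.** This paper gives counterexamples both to Proposition 3 of AH and to the optimality of the greedy procedure, and then proves a restricted replacement.

**The renege result is proved at full strength.** The argument in AH consists of a monotonicity lemma, a convexity lemma obtained by coupling four systems (with one step deferred to another paper), and a final case analysis. The convexity lemma is false. The proof given here uses neither lemma and needs no coupling. It combines a flow balance bound, a summation identity and the arithmetic-geometric mean inequality.

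Section 2 discusses earlier work and Section 3 sets out the model. Section 4 treats the loss system. Section 5 states the unimodality theorem, and Section 6 extends it from throughput to profit. The theorems are proved in the Appendix.

## 2 Literature Review

The closest work is AH, which supplies the model and both claims. All references to those claims concern the 1996 working paper. A later article on the same problem, Akşin and Harker (2003), was not available for this study, and nothing is asserted about its contents. The author knows of no other proof of the unimodality result.

Processor sharing with a separate admission threshold for each class is studied by De Waal and Van Dijk (1991), who prove monotonicity results for two classes. De Waal (1993) solves a constrained optimization problem for such thresholds. Federgruen and Groenevelt (1986) give general conditions for the optimality of greedy allocation, and these are the conditions that AH set out to verify.

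Armony, Plambeck and Seshadri (2009) use sample path arguments to obtain convexity in capacity for an M/M/S queue with impatient customers. Koole and Pot (2011) optimize both lines and agents, and give a counterexample to concavity in the number of agents. In those models an extra agent brings extra service capacity. Here total capacity is fixed by the processor.

The tools used below are classical. The product form follows from reversibility, as in Kelly (1979). Tracking sign changes through a summation is an elementary instance of the variation diminishing idea; see Karlin (1968). The exchange step for the loss system is the standard one behind greedy theorems such as that of Federgruen and Groenevelt (1986). No result from these works is needed in the proofs.

## 3 Model Overview

### 3.1 The Performance Model

Calls of class $k=1,\dots,K$ arrive in independent Poisson streams of rate $\lambda_k>0$. They bring exponential amounts of work with rate $\mu_k>0$. All calls in service share a unit speed processor equally. Class $k$ has $S_k$ servers and offered load $\rho_k=\lambda_k/\mu_k$.

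In the *loss system*, a call that finds all servers of its class busy is lost. With $|\mathbf n|=\sum_k n_k$, class $k$ calls depart at rate $\mu_kn_k/|\mathbf n|$ in a nonempty state $\mathbf n$. Detailed balance gives the stationary distribution $\psi(\mathbf n)/G(\mathbf S)$, where

$$
\psi(\mathbf n)=|\mathbf n|!\prod_k\frac{\rho_k^{n_k}}{n_k!},\qquad G(\mathbf S)=\sum_{\mathbf 0\le\mathbf n\le\mathbf S}\psi(\mathbf n).
$$

Let $e_k$ be the $k$th unit vector, and take empty sums to be zero. Counting admissions and departures, respectively, shows that the class throughputs satisfy

$$
TH_k(\mathbf S)=\lambda_k\frac{G(\mathbf S-e_k)}{G(\mathbf S)},\qquad \sum_k\frac{TH_k(\mathbf S)}{\mu_k}=1-\frac1{G(\mathbf S)}. \tag{1}
$$

The *single class system with reneges* has $T$ trunks and $S\in\{1,\dots,T\}$ servers. Each waiting caller reneges at rate $\alpha>0$. The number of calls present is a birth and death process on $\{0,\dots,T\}$. Its birth rate is $\lambda$, and its death rate in state $n\ge1$ is $\mu+\alpha(n-S)^+$. In terms of its stationary distribution $\pi$, AH define the blocking probability, renege probability and throughput by

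$$
B(S)=\pi(T),\qquad R(S)=\sum_{n=0}^T\pi(n)\frac{\alpha(n-S)^+}{\lambda+\mu+\alpha(n-S)^+},
$$

$$
TH(S)=\lambda\,(1-B(S))\,(1-R(S)). \tag{2}
$$

In general (2) differs from the service completion rate $\mu(1-\pi(0))$. Proposition 4 of AH concerns (2), so that definition is used throughout.

### 3.2 The Staffing Model

Let $v_k>0$ be the revenue per class $k$ call. Revenue in the loss system is $f(\mathbf S)=\sum_kv_kTH_k(\mathbf S)$, which is total throughput when all $v_k=1$. The staffing problem is to maximize revenue less a linear staffing cost, over integer vectors $\mathbf 0\le\mathbf S\le\mathbf T$.

The *greedy procedure* starts at $\mathbf 0$ and repeatedly adds a feasible server with the largest profit increment. It stops when no feasible addition has a nonnegative increment. The *full greedy path* is the sequence obtained by ignoring this stopping rule and continuing to $\mathbf T$.

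Proposition 3 of AH asserts that total throughput satisfies the following two conditions whenever $y\ge x$:

- **(R1)** If $f(x)\ge f(x+e_i)$, then $f(y)\ge f(y+e_i)$.
- **(R2)** If $y_i=x_i$ and $f(x+e_i)>f(x+e_j)$, then $f(y+e_i)>f(y+e_j)$.

## 4 Properties of the Loss Case

All four examples below have $v_k=1$.

**Example 1** *(R2 fails, and the greedy path misses the optimum).* Let $\lambda=(150,24)$, $\mu=(5,6)$ and $\mathbf T=(1,2)$. Then $\psi(0,m)=4^m$ and $\psi(1,m)=30(m+1)4^m$, so (1) gives:

| $\mathbf S$ | $(0,1)$ | $(1,0)$ | $(1,1)$ | $(1,2)$ | $(0,2)$ |
|---|---|---|---|---|---|
| $G$ | 5 | 31 | 275 | 1731 | 21 |
| $f$ | 24/5 | 150/31 | 1494/275 | 9750/1731 | 40/7 |
| $f$, rounded | 4.800 | 4.839 | 5.433 | 5.633 | 5.714 |

Here $f(1,0)>f(0,1)$ but $f(1,1)<f(0,2)$. Thus (R2) fails with $x=(0,0)$, $y=(0,1)$, $i=1$ and $j=2$.

For any common cost per server in $[0,0.1]$, the greedy procedure visits $(1,0)$, $(1,1)$ and $(1,2)$, while the unique optimum is $(0,2)$. The inequality $f(1,2)<f(0,2)$ also contradicts the monotonicity asserted in Proposition 2 of AH, the proposition on which their proof rests.

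**Example 2** *(greedy allocation fails for identical classes).* Let $\lambda=(1,1)$, $\mu=(3,3)$ and $\mathbf T=(2,2)$, and let each server cost $0.17$. Up to symmetry, the values are:

| $\mathbf S$ | $(1,0)$ | $(2,0)$ | $(1,1)$ | $(2,1)$ | $(2,2)$ |
|---|---|---|---|---|---|
| $G$ | 4/3 | 13/9 | 17/9 | 19/9 | 65/27 |
| $f$ | 3/4 | 12/13 | 24/17 | 30/19 | 114/65 |

The procedure reaches $(1,1)$ and stops, because a third server earns $54/323<0.17$. Yet the third and fourth servers together earn $378/1105>0.34$, so $(2,2)$ is more profitable. In particular, starting with one server in each class does not restore optimality.

**Example 3** *(R1 fails).* Let $\mu=(1,3,6)$ and $\lambda=t\mu$. As $t\to\infty$, the stationary distribution concentrates at $\mathbf S$, so $f(\mathbf S)\to\sum_k\mu_kS_k/|\mathbf S|$. The limits at $(1,1,1)$ and $(1,2,1)$ are $10/3>13/4$. Those at $(2,1,1)$ and $(2,2,1)$ are $11/4<14/5$. Hence (R1) fails for all large $t$.

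**Example 4** *(R2 fails with equal service rates).* Let $\mu=(1,1,1)$ and $\lambda=(6t^3/5,\,t^2,\,1)$, so that $f=1-1/G$. Write $D_i(x)=G(x+e_i)-G(x)$. As $t\to0$,

$$
D_1(1,2,s)\sim\frac{36}{25}t^6\sum_{n=0}^s\binom{n+2}{2},\qquad D_2(1,2,s)\sim t^6\sum_{n=0}^s\binom{n+3}{3}.
$$

The ratio $D_1/D_2$ tends to $144/125$ for $s=1$ and to $144/150$ for $s=2$. Hence, for small $t$, (R2) fails with $x=(1,2,1)$, $y=(1,2,2)$, $i=1$ and $j=2$.

The following restricted form of the claim does hold.

**Theorem 1** *(Restricted Greedy Allocation). Suppose that $v_k\mu_k$ is the same for all classes, and that either $K=2$ or $\rho_1=\dots=\rho_K$. Then $f$ satisfies (R1) and (R2). If, in addition, all servers have the same cost, then a most profitable point on the full greedy path is an optimal allocation.*

Example 1 shows that the condition on $v_k\mu_k$ cannot simply be dropped. Example 4 shows the same for the alternative "two classes or equal loads." Example 2 shows that the usual stopping rule can fail even when all the hypotheses hold.

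## 5 Properties of the Renege Case

Lemma 2 of AH asserts that the single class blocking probability is convex in $S$, and their proof of unimodality uses this convexity. To see that it fails, take $\lambda=\mu=4$, $\alpha=1$ and $T=3$. For $S=1,2,3$, the stationary weights are

$$
(1,1,\tfrac45,\tfrac8{15}),\qquad(1,1,1,\tfrac45),\qquad(1,1,1,1).
$$

Therefore

$$
B(1)+B(3)=\frac4{25}+\frac14=\frac{41}{100}<\frac8{19}=2B(2).
$$

Proposition 4 of AH is nevertheless true, and it holds in a strict form.

**Theorem 2** *(Unimodality). In the single class system with reneges, for all $\lambda,\mu,\alpha>0$ and $1<S<T$, the throughput (2) satisfies*

$$
TH(S)>\min\{TH(S-1),\,TH(S+1)\}.
$$

*Consequently, once an additional server fails to raise throughput, every further server strictly lowers it.*

In the boundary case $\alpha=0$, throughput does not depend on $S$, so unimodality is immediate.

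## 6 Staffing a Center with One Call Type

Subtracting a linear cost can destroy unimodality, so Theorem 2 alone does not justify a search on profit. What is needed is that returns diminish for as long as throughput rises.

**Theorem 3** *(Optimality of Search). In the setting of Theorem 2, if $TH(S+1)\ge TH(S)$, then*

$$
TH(S)-TH(S-1)>TH(S+1)-TH(S). \tag{3}
$$

*Hence, for $v>0$ and any nondecreasing convex cost $C$, the profit $v\,TH(S)-C(S)$ is maximized over $\{1,\dots,T\}$ by starting at $S=1$ and adding servers as long as profit increases.*

## 7 Concluding Remarks

For one call type, the unimodality result of AH and the search procedure based on it are valid for all parameter values. Neither requires convexity of the blocking probability.

For several call types, greedy allocation is in general only a heuristic, even without reneging. Theorem 1 identifies two families of loss systems in which the full greedy path contains an optimum. A characterization of all such systems is left open.

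## APPENDIX

### Proof of Theorem 1

By (1), $f$ is a positive multiple of $1-1/G$. It is strictly increasing, so (R1) holds vacuously. Also, $f(x+e_i)-f(x+e_j)$ has the sign of $D_i(x)-D_j(x)$, where $D_i(x)=G(x+e_i)-G(x)$. The next two paragraphs prove (R2), together with its version in which both strict inequalities are replaced by $\ge$. Only $i\ne j$ needs attention.

*Two classes.* By relabeling, take $i=1$ and $j=2$. One has

$$
D_1(a,b)=\sum_{m=0}^b\psi(a+1,m),\qquad D_2(a,b)=\sum_{l=0}^a\psi(l,b+1),
$$

$$
\frac{\psi(l,m+1)}{\psi(l,m)}=\rho_2\Big(1+\frac l{m+1}\Big).
$$

Put $\sigma=\rho_2\big(1+\frac{a+1}{b+1}\big)$. Termwise comparison gives $D_1(a,b+1)\ge\sigma D_1(a,b)$ and $D_2(a,b+1)\le\sigma D_2(a,b)$. Thus $D_1/D_2$ is nondecreasing in $b$, which gives both versions of (R2).

*Equal loads.* It suffices to show that $D_i(x)-D_j(x)$ has the sign of $x_j-x_i$. The case $x_i=x_j$ follows by symmetry, so suppose $x_i=a<b=x_j$. Each term of $D_j(x)$ has $(n_i,n_j)=(l,b+1)$ with $l\le a$. Replace this pair by $(a+1,l+b-a)$, leaving the other coordinates fixed. This maps the terms injectively into those of $D_i(x)$ and preserves $|\mathbf n|$. It strictly increases $\psi$, because $(b+1)!/(a+1)!>(l+b-a)!/l!$. Hence $D_i(x)>D_j(x)$.

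*Optimality.* Let $x^0,x^1,\dots$ be the full greedy path. Since all servers cost the same, it suffices to show that $x^N$ maximizes $f$ among feasible allocations of $N$ servers.

Suppose that a maximizer $z$ satisfies $z\ge x^t$ for some $t<N$, as it does for $t=0$. Write $x^{t+1}=x^t+e_i$. If $z\not\ge x^{t+1}$, then $z_i=x^t_i$, and $z_j>x^t_j$ for some $j$. The greedy choice gives $f(x^t+e_i)\ge f(x^t+e_j)$. The weak version of (R2), with $y=z-e_j$, then gives $f(z-e_j+e_i)\ge f(z)$. The new allocation is feasible, so in either case some maximizer dominates $x^{t+1}$. By induction, $x^N$ is a maximizer. □

### Proof of Theorem 2

Choose the time unit so that $\lambda+\mu=1$, and put $\rho=\lambda/\mu$. For integers $m$, define

$$
d_m=\mu+\alpha m^+,\qquad h_m=\frac1{1+\alpha m^+},\qquad w_0=1,\qquad d_mw_m=\lambda w_{m-1}.
$$

With $j=T-S$ waiting places, the shifted state $m=n-S$ has stationary weights $w_m$ on $j-T\le m\le j$. Write $A_j=\lambda(1-B)$ and $H_j=1-R$, so that throughput is $A_jH_j$. Then

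$$
Z_j:=\sum_{m=j-T}^{j}w_m,\qquad Z_jA_j=\sum_{m=j-T+1}^{j}d_mw_m,\qquad Z_jH_j=\sum_{m=j-T}^{j}h_mw_m. \tag{4}
$$

*Step 1: A bound on reneging.* Since $\lambda\pi(0)=\mu\pi(1)\le\mu(1-\pi(0))$, one has $1-\pi(0)\ge\lambda$. Flow balance gives

$$
\alpha E[m^+]=A_j-\mu(1-\pi(0))\le\lambda-\mu\lambda=\lambda^2.
$$

By Jensen's inequality and $1+\lambda^2\ge2\lambda$,

$$
H_j\ge\frac1{1+\lambda^2}\ge1-\frac\lambda2=\frac{1+\mu}2. \tag{5}
$$

*Step 2: A summation identity.* Fix $q$ with $1\le q\le T-2$, and put

$$
c=\frac{H_q}{A_q},\qquad \ell_j=cA_j+H_j-2H_q,\qquad U_j=Z_j\ell_j-\rho Z_{j-1}\ell_{j-1}.
$$

Each sum in (4) has terms $g_mw_m$, with $g=1$, $d$ or $h$. For each choice,

$$
g_mw_m-\rho g_{m-1}w_{m-1}=\frac{w_m}{\mu}\,(\mu g_m-d_mg_{m-1}).
$$

The factor in parentheses vanishes for $m\le0$. For $m\ge1$ it equals, respectively,

$$
-\alpha m,\qquad-\alpha(m-1)d_m,\qquad-\alpha(mh_{m-1}+\mu h_{m-1}h_m). \tag{6}
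$$

Summing gives, for $1\le j\le T-1$,

$$
U_j=\frac\alpha\mu\sum_{m=1}^jw_mk_m,\qquad k_m=m(2H_q-h_{m-1})-\mu h_{m-1}h_m-c(m-1)d_m. \tag{7}
$$

Let $\varepsilon=2H_q-1-\mu$, which is nonnegative by (5). Then $k_1=\varepsilon+\mu(1-h_1)>0$. For $m\ge2$, the identity $1-h_i=\alpha ih_i$ for $i\ge0$ gives

$$
\kappa_m:=\frac{k_m}{(m-1)d_m}
=1-c-\frac{\alpha m}{d_m}(1-h_{m-1})+\frac{\alpha\mu h_{m-1}}{d_m}+\frac m{m-1}\cdot\frac{\varepsilon+\alpha\mu h_{m-1}h_m}{d_m}.
$$

The subtracted product has positive increasing factors, and the last two terms are products of positive decreasing factors. Hence $\kappa_m$ decreases in $m$. By (7),

$$
k_{q+1}\ge0\quad\Longrightarrow\quad k_1,\dots,k_q>0\quad\Longrightarrow\quad U_q>0. \tag{8}
$$

*Step 3: No interior local minimum.* Suppose that $A_jH_j\ge A_qH_q$ for both $j=q-1$ and $j=q+1$. For these $j$, the arithmetic-geometric mean inequality gives

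$$
cA_j+H_j\ge2\sqrt{cA_jH_j}\ge2H_q.
$$

Thus $\ell_{q\pm1}\ge0=\ell_q$, and so $U_q\le0\le U_{q+1}$. By (7), this forces $k_{q+1}\ge0$. Then (8) gives $U_q>0$, a contradiction. □

### Proof of Theorem 3

Keep the preceding notation, with $q=T-S$. As in Step 3, the hypothesis gives $\ell_{q-1}\ge0$ and $U_q\le0$. Hence $\kappa_{q+1}<0$ by (8).

For $m\ge2$, the contribution of index $m$ to $U_j$ in (7) is $\alpha\rho(m-1)w_{m-1}\kappa_m$. Since $k_1>0$ and $\kappa_m$ decreases,

$$
U_q>\alpha\rho\,\kappa_{q+1}\sum_{m=2}^q(m-1)w_{m-1}\ge\alpha\rho\,\kappa_{q+1}\,qZ_{q-1}.
$$

Using $U_q\le0$ and $Z_q\le Z_{q-1}+w_q$, it follows that

$$
U_{q+1}=U_q+\alpha\rho\,qw_q\kappa_{q+1}<U_q\Big(1+\frac{w_q}{Z_{q-1}}\Big)\le U_q\frac{Z_q}{Z_{q-1}}.
$$

That is, $Z_{q+1}\ell_{q+1}<-\rho Z_q\ell_{q-1}$. The first entry of (6) shows that $Z_{q+1}\le\rho Z_q$. Therefore

$$
\ell_{q-1}+\ell_{q+1}<0. \tag{9}
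$$

Next, $A_j=\lambda(1-w_j/Z_j)$ is nondecreasing in $j$, because

$$
\frac{Z_j}{w_j}=\sum_{r=0}^T\ \prod_{i=0}^{r-1}\frac{d_{j-i}}\lambda
$$

is nondecreasing. The weighted average $H_j$ is nonincreasing, because raising $j$ removes a term with the largest value of $h$ and adds one with the smallest. Consequently

$$
A_jH_j-A_qH_q=A_q\ell_j+(A_j-A_q)(H_j-H_q)\le A_q\ell_j.
$$

Adding this inequality for $j=q-1$ and $j=q+1$ and applying (9) proves (3).

Finally, let $1<S<T$, and suppose that the profit increment from $S$ to $S+1$ is nonnegative. Since $C$ is nondecreasing, $TH(S+1)\ge TH(S)$. By (3) and the convexity of $C$, the preceding profit increment is then strictly positive. Thus every increment after a nonpositive one is negative, and the search stops at a global maximum. □
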